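# Polynomial Lower Bounds in the Dimension for Unbiased Multilevel Kinetic Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UBUBU estimator of Chada, Leimkuhler, Paulin and Whalley removes the bias of discretized kinetic Langevin dynamics by telescoping over stepsizes. It provably needs $O(d^{1/4})$ gradient evaluations per effective sample, while its cost in experiments does not grow with the dimension $d$. We show that the exponent $1/4$ is sharp.

At fixed friction, and under a burn-in condition that the original tuning satisfies, the cost is $\Omega(d^{1/4})$ for the posterior mean of a single coordinate. The target is strongly Hessian Lipschitz, with Hessian arbitrarily close to the identity. The bound holds for every base stepsize, run length, allocation of samples and coupling of the levels.

Raising the order of the integrator does not remove the polynomial growth. For every fixed explicit splitting or Runge–Kutta integrator with deterministic coefficients, under a burn-in condition of the same form, the cost is $\Omega(d^{1/(2p+2)})$ when derivatives of orders $2,\dots,p$ are bounded. It is $\Omega(d^{1/10})$ on the strongly Hessian Lipschitz class. Finally, with at least $d$ data points and one retained sample per chain, the inexact gradient variants of UBUBU can need $\Omega(d)$ single-datum gradients per effective sample.

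## 1. Introduction

Unadjusted Langevin algorithms are biased, and in high dimension the bias forces a small stepsize. Multilevel debiasing [7, 11, 12] seems to offer a way around this. Most of the sampling is done at a large stepsize, and occasional fine simulations correct the error. This paper asks how much of the dependence on dimension can be avoided in that way.

### 1.1 Known upper and lower bounds

We consider the kinetic Langevin dynamics
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t, \tag{1.1}$$
whose invariant position law is $\pi\propto e^{-U}$.

Chada, Leimkuhler, Paulin and Whalley [1] combine a telescoping sum with the UBU integrator, analysed in [13]. For strongly convex, gradient Lipschitz and strongly Hessian Lipschitz $U$, their estimator costs $O(d^{1/4})$ gradients per effective sample. There are three reasons to hope for better:

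- They prove a dimension-free bound for product targets and functions of finitely many linear forms.
- Their experiments show no growth in $d$.
- They point to higher-order integrators, such as those of [6], as a route to improvement.

The lower bounds we know of concern other quantities. Cao, Lu and Wang [2] bound the strong error of the whole path. The closest work is that of Chen, Chewi, Lu and Zhang [3], who bound the Wasserstein bias and iteration count of several specific midpoint schemes. Neither result limits the variance of a debiased estimator of a scalar, since a large bias can be cheap to remove. For instance, the rotated product example in [4] has a large bias in one coordinate, yet it falls under the dimension-free bound of [1].

For unrestricted algorithms, sampling a well-conditioned target to constant accuracy takes superpolylogarithmically [14] but subpolynomially [10] many queries. Our polynomial bounds concern a class of estimators, not all algorithms.

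### 1.2 Method of proof

We turn bias into variance. A small bias in each of many coordinates moves a suitable statistic of the coarse chain off the thin shell where $\pi$ concentrates. We let a probe coordinate feel a slightly different force on and off this shell. Its fluctuations then differ between coarse and fine levels, and no coupling can hide a difference between marginal variances.

To obtain a bias for every integrator, we add an oscillation to the potential that is too fast for the integrator to resolve. Oscillatory product potentials were used for lower bounds on particular algorithms in [3, 5, 8]. The analysis in [3] also detects bias through a statistic of all the coordinates, and couples oscillatory coordinates to an additional one.

### 1.3 Our contributions

1. The $O(d^{1/4})$ bound of [1] is attained by a posterior mean, and by a Lipschitz function of the standard Gaussian (Theorem 3.2).
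2. Every integrator in Definition 2.1, whatever its order, has a polynomial lower bound (Theorem 3.4).
3. With one retained sample per chain, the factor $d^2$ in the bounds of [1] for inexact gradients cannot be replaced by $o(d)$ (Proposition 3.6).

| Integrator | Target | Test function | Lower bound |
|---|---|---|---|
| UBU | strongly Hessian Lipschitz | a coordinate | $d^{1/4}$ (sharp) |
| UBU | standard Gaussian | 1-Lipschitz | $d^{1/4}$ (sharp) |
| any | gradient Lipschitz | a coordinate | $d^{1/6}$ |
| any | Hessian Lipschitz | a coordinate | $d^{1/8}$ |
| any | strongly Hessian Lipschitz | a coordinate | $d^{1/10}$ |
| any | strongly Hessian Lipschitz product | 1-Lipschitz | $d^{1/8}$ |

*Table 1. Gradient evaluations per effective sample, at fixed friction and under Assumption 2.2. "Any" refers to Definition 2.1.*

### 1.4 Organization

Section 2 defines the integrators, estimators and targets. Section 3 states the results, and Section 4 lists what remains open. The proofs are in the Appendix.

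## 2. Background and preliminary material

### 2.1 Integrators

The friction $\gamma>0$ is arbitrary but fixed.

**Definition 2.1.** An *integrator* with $s$ stages maps $(x,v)$ to $(X_{s+1},v')$, where
$$X_r=x+h\tau_rv-h^2\sum_{r'<r}a_{rr'}\nabla U(X_{r'})+h^{3/2}\zeta_r,\qquad 1\le r\le s+1,$$
$$v'=(1-\gamma\theta h)v-h\sum_{r\le s}b_r\nabla U(X_r)+h^{1/2}\zeta_0 .$$
The noise $(\zeta_0,\dots,\zeta_{s+1})$ is centred Gaussian with covariance $\Sigma\otimes I_d$, drawn afresh at each step. The real coefficients and the matrix $\Sigma$ are Lipschitz functions of $h\in[0,1]$ and do not depend on $U$ or $d$. At $h=0$ we require $\tau_{s+1}=\theta=\sum_rb_r=1$ and $\Sigma_{00}=2\gamma$.

We call $X_1,\dots,X_{s+1}$ the *stage points*. The definition includes Euler–Maruyama, BAOAB, OBABO, and splittings of any order with negative drift or kick coefficients. UBU has $s=1$. It follows the exact force-free flow for time $h/2$, applies the kick $v\mapsto v-h\nabla U(x)$, and follows the force-free flow for another $h/2$.

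### 2.2 Multilevel estimators and their cost

Fix $h_0\le1$ and an integer $K\ge1$. Put $h_l=2^{-l}h_0$ and $T=Kh_0$. The chain at level $l$ uses stepsize $h_l$ and is burnt in for a time $T_l$. Let $Y_l$ be the average of a test function $f$ over its positions at the subsequent times $h_0,2h_0,\dots,Kh_0$.

Set $\Delta_0=Y_0$ and $\Delta_l=Y_l-Y_{l-1}$, where the two terms of $\Delta_l$ are coupled **in any way**. The estimator sums the averages of about $c_lN$ independent copies of $\Delta_l$, for arbitrary $c_l>0$. Its asymptotic variance [1, Theorem 3.7] and its work per unit of $N$ are
$$\sigma^2=\sum_{l\ge0}\frac{\operatorname{Var}\Delta_l}{c_l},\qquad \mathcal W=\sum_{l\ge0}c_lw_l .$$
Here $w_l\ge(T_l+T)/h_l$ is the number of gradients used by one copy of $\Delta_l$. The Richardson correction in [1] does not change $\sigma^2$. We study
$$\mathcal E(f)=\sigma^2\,\mathcal W.$$
The cost per effective sample is $\mathcal E(f)/\operatorname{Var}_\pi f$. All our examples have $\operatorname{Var}_\pi f\le2$, so this cost is at least $\mathcal E(f)/2$.

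**Assumption 2.2 (burn-in of order $\nu$).** There is a constant $A$ such that, whenever $h_l\le1/A$, we have $T_l\ge1$ and the state after burn-in is within $W_2$ distance $A\sqrt d\,h_l^\nu$ of the invariant law of its own chain.

The tuning in [1, Theorem 3.17] satisfies this with $\nu=4$. Indeed, it starts at distance $O(\sqrt d)$, contracts at rate $m/(8\gamma)$, and has $T_l\ge(16\gamma/m)\log h_l^{-2}-O(1)$, where $m$ is the strong convexity constant. Longer burn-in, by a constant factor, gives any larger $\nu$.

### 2.3 Targets

For $p\ge2$, let $\mathcal U_p(\delta)$ be the set of smooth potentials with
$$\|\nabla^j(U-\tfrac12|\cdot|^2)\|_{\rm op}\le\delta\quad\text{everywhere, for }2\le j\le p.$$
Let $\mathcal U_{\rm s}(\delta)$ consist of those $U\in\mathcal U_2(\delta)$ that also satisfy, everywhere,
$$\|\nabla^3U\|_{\{1,2\}\{3\}}=\sup_{|w|=1}\|\partial_w\nabla^2U\|_F\le\delta .$$
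This is the strongly Hessian Lipschitz condition of [1].

## 3. Lower bounds for unbiased multilevel estimators

Write $\operatorname{sd}$ for standard deviation and set $Y_{-1}=0$. The first inequality in the proof below is the usual bound on work times variance [7, 11].

**Lemma 3.1.** For every $L\ge0$ with $\operatorname{sd}Y_{L-1}<\infty$, every coupling and every allocation,
$$\mathcal E(f)\ge\Big(\inf_{l\ge L}w_l\Big)\limsup_{l\to\infty}\,(\operatorname{sd}Y_l-\operatorname{sd}Y_{L-1})^2 .$$

*Proof.* By Cauchy–Schwarz, $\mathcal E(f)\ge(\sum_{l\ge L}\sqrt{w_l}\operatorname{sd}\Delta_l)^2$. Under any coupling, $\operatorname{sd}\Delta_l\ge|\operatorname{sd}Y_l-\operatorname{sd}Y_{l-1}|$. Sum over $l$. ∎

In the next two theorems, $c>0$, $d_0$ and $J$ depend only on the integrator and on $\gamma,\delta,p,A,\nu$. The target is chosen before $h_0$, $K$, the couplings and the allocation. **When $\gamma>2$, one can take $J=1$.** This covers the range $\gamma\ge\sqrt{8M}$ of [1], where $M$ is the Lipschitz constant of $\nabla U$.

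### 3.1 UBUBU with exact gradients

**Theorem 3.2.** Use the UBU integrator, and let $\delta>0$, $\nu>2$ and $d\ge d_0$.

(a) There is $U\in\mathcal U_{\rm s}(\delta)$ such that every estimator of Section 2.2 satisfying Assumption 2.2 has $\max_{j\le J}\mathcal E(x_j)\ge cd^{1/4}$.

(b) For $U=\frac12|\cdot|^2$, there is a 1-Lipschitz $f$ such that every such estimator has $\mathcal E(f)\ge cd^{1/4}$.

*Proof.* See Section D of the Appendix.

**Remark 3.3.** For $\gamma\ge\sqrt{8M}$, take $h_0\asymp d^{-1/4}$ and $T\ge\log d$ in [1, Theorem 3.17]. This gives $\mathcal E(f)=O(d^{1/4})$, so the worst-case cost is $\Theta(d^{1/4})$, with no logarithmic gap. Part (b) shows that the dimension-free bound for product targets [1, Proposition 3.20] does not extend to all Lipschitz functions. The potential in (a) has Hessian $I$ at its mode, so preconditioning by that Hessian changes nothing.

### 3.2 Integrators of arbitrary order

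**Theorem 3.4.** Fix any integrator in Definition 2.1, $\delta>0$ and $p\ge2$. In each case below let $\nu>1/(2\alpha)$ and $d\ge d_0$. There is a target for which every estimator of Section 2.2 satisfying Assumption 2.2 obeys the stated bound.

(a) With $\alpha=1/(2p+2)$ and $U\in\mathcal U_p(\delta)$: $\ \max_{j\le J}\mathcal E(x_j)\ge cd^\alpha$.

(b) With $\alpha=1/10$ and $U\in\mathcal U_{\rm s}(\delta)$: $\ \max_{j\le J}\mathcal E(x_j)\ge cd^\alpha$.

(c) With $\alpha=1/8$, a product target $U\in\mathcal U_{\rm s}(\delta)$ and a fixed 1-Lipschitz $f$: $\ \mathcal E(f)\ge cd^\alpha$.

*Proof.* See Section D of the Appendix.

**Remark 3.5.** The exponents depend on the smoothness of the target and not on the order of the integrator. Lemma D.2 also gives a statement about plain sampling. For each integrator and each small $h$, some product target in $\mathcal U_p(\delta)$ has stationary $W_1$ bias at least $c\sqrt d\,h^{p+1}$.

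### 3.3 UBUBU with inexact gradients

Now let $U$ be a sum of $N_D$ terms. The stochastic and approximate gradient estimators of [1] use the Laplace approximation at level 0. Each correction $\Delta_l$, $l\ge1$, uses at least one full gradient, and $c_l=c_N\phi_N^{1-l}$ with $\phi_N>2$.

Theorems 3.24 and 3.27 of [1] bound the contribution of the corrections to $\sigma^2$ by $Cd^2/(c_NN_D^2)$. The authors note that they observed no dependence on $d$ in simulations.

**Proposition 3.6.** There are absolute constants $c,d_0>0$ with the following property. For $d_0\le d\le N_D$, there are a 1-Lipschitz $f$ and a potential with strong convexity, gradient Lipschitz and strongly Hessian Lipschitz constants $N_D/2$, $3N_D/2$ and $N_D$, made of $N_D$ equal terms, as follows. For either estimator, with $K=1$ and any tuning whose level laws converge weakly to $\pi$,
$$\sigma^2\ge\frac{c\,d}{c_NN_D^2}.$$
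Moreover, each effective sample costs at least $cd$ single-datum gradients.

*Proof.* See Section E of the Appendix.

## 4. Conclusion

Telescoping removes the bias of UBU but not its $d^{1/4}$ cost, even for a posterior mean of a nearly Gaussian target. No fixed integrator in Definition 2.1 makes the cost subpolynomial on the classes considered here. The dimension-independent behaviour seen in [1] therefore relies on further structure in the targets and test functions.

We have not shown that the exponents in Theorem 3.4 are attained, and a gap between $d$ and $d^2$ remains for inexact gradients. Our arguments do not cover randomized or Metropolized integrators, friction that varies with $d$, or estimators that reweight levels or average antithetic chains.

# Appendix

## A. Outline and notation

Section B studies time averages. Section C shows that a one-dimensional bias implies a lower bound on $\mathcal E$. Section D computes the required biases, and Section E treats inexact gradients.

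We write $\|\cdot\|_q$ for $L^q$ norms. In Sections B and C, the constants $c,C$ do not depend on $d,h,h_0,K$ or on the parameter $R$ introduced below. We may decrease $\delta$ freely. For an average $Y$ over the times $h_0,\dots,Kh_0$, put
$$[Y]=\sqrt{1+T}\,\operatorname{sd}Y.$$
Since $h_0\le1$,
$$\frac1{K^2}\sum_{i,i'\le K}e^{-c|i-i'|h_0}+\frac1K\sum_{i\le K}e^{-cih_0}\le\frac C{1+T}. \tag{A.1}$$

## B. Stability and time averages

**Lemma B.1.** There are $\delta_0,h_*>0$, depending only on the integrator and $\gamma$, such that the following hold for $h\le h_*$ and $U\in\mathcal U_2(\delta_0)$, in any dimension.

(i) Chains with the same noise satisfy $|z_n-z_n'|\le Ce^{-cnh}|z_0-z_0'|$. There is a unique stationary chain, and it is a function of the past noise.

(ii) Suppose a square-integrable stationary chain uses the same noise, but each gradient is perturbed by a term of norm at most $\epsilon$ in $L^2$, or in $L^\infty$. Then its states and stage points are within $C\epsilon$ of those in (i), in the same norm.

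(iii) Write the noise of step $m$ as a linear image of a standard Gaussian vector. Changing this vector by $e$ changes the state and stage points of step $n\ge m$ by at most $C\sqrt h\,e^{-c(n-m)h}|e|$.

(iv) For fixed $U$, as $h\to0$, the stationary chain and its stage points converge in mean square to the stationary solution of (1.1).

*Proof.* Let $G_\omega=\begin{pmatrix}0&1\\-\omega&-\gamma\end{pmatrix}$. Differentiating the stage equations in turn gives $D_{(x,v)}X_r=(I,0)+O(h)$. The Jacobian of one step is therefore
$$I+h\big(G_1\otimes I_d+O(\delta_0)+O(h)\big)$$
in operator norm. The eigenvalues of $G_1$ have negative real part, so $G_1^\top P+PG_1=-I$ for some $P\succ0$. For small $\delta_0$ and $h$, the step contracts by $1-ch$ in the norm defined by $P\otimes I_d$. Starting chains further and further in the past gives (i).

A gradient perturbation $e$ changes the next state by $O(h|e|)$. A change $e$ in the Gaussian vector changes it by $O(\sqrt h|e|)$. Summing with the contraction factors proves (ii) and (iii).

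For (iv), normalize $h^{1/2}\zeta_0$ to a Brownian increment. One step then differs from an Euler–Maruyama step by a term of conditional mean $O(h^2)$ and root mean square $O(h^{3/2})$, with constants growing linearly in the state. This gives mean square convergence on bounded intervals [9, Chapter 1], and (i) extends it to the stationary solutions. ∎

**Lemma B.2.** Let $g_n$ be a $C$-Lipschitz function of the states at step $n$ of one or two such stationary chains with common noise. Its average $Y$ satisfies $[Y]\le C\|g_0\|_2^{1/2}$.

*Proof.* By (iii), the conditional expectation of $g_n$ given the noise before step $0$ is a $Ce^{-cnh}$-Lipschitz function of that noise. The Gaussian Poincaré inequality and Cauchy–Schwarz give $|\operatorname{Cov}(g_0,g_n)|\le C\|g_0\|_2e^{-cnh}$. Apply (A.1). ∎

Let $\varphi(\omega)=[Y]^2$, where $Y$ is the average position of the stationary one-dimensional diffusion (1.1) with potential $\omega x^2/2$. This function depends on $(K,h_0)$. Put $\omega_j=1+\delta/(4j)$.

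**Lemma B.3.** For small $\delta>0$ there are $J$ and $\eta>0$ such that, for all $(K,h_0)$:

(i) $\sqrt{\varphi(\omega)}\ge\eta$ for $\omega\in[1,2]$.

(ii) $|\sqrt{\varphi(\omega_j)}-\sqrt{\varphi(1)}|\ge\eta$ for some $j\le J$. If $\gamma>2$, we can take $J=1$.

(iii) For $\omega\in\{1,\omega_1,\dots,\omega_J\}$, the same quantity for the stationary chain converges to $\varphi(\omega)$ as $h\to0$, uniformly in $(K,h_0)$ with $h_0/h\in\mathbb N$.

*Proof.* The position has covariance $C_\omega(t)=\omega^{-1}(e^{|t|G_\omega})_{11}$ and spectral density $2\gamma/((\omega-\xi^2)^2+\gamma^2\xi^2)$. For $\omega\in[1,2]$, this density is bounded below on $|\xi|\le1$. Also $|K^{-1}\sum_ke^{\mathrm i\xi kh_0}|\ge\frac12$ for $|\xi|\le1/(1+T)$. Hence $\varphi\ge c_1>0$ on $[1,2]$, which is (i).

For $\omega\ge\gamma^2$ we have $|C_\omega(t)|\le C\omega^{-1}e^{-\gamma|t|/2}$. By (A.1), some $\omega_*>2$ satisfies $\varphi(\omega_*)\le c_1/2$ for all $(K,h_0)$. On a connected complex neighbourhood of $[1,\omega_*]$, the function $C_\omega(t)$ is holomorphic in $\omega$ and bounded by $Ce^{-c|t|}$. So the functions $\varphi$ are holomorphic and uniformly bounded there.

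If (ii) failed for every $J$ and $\eta$, Montel's theorem would give a limit $\varphi_\infty$ with $\varphi_\infty(\omega_j)=\varphi_\infty(1)$ for all $j$. Since $\omega_j\to1$, this limit would be constant. That contradicts $\varphi_\infty(\omega_*)\le c_1/2<\varphi_\infty(1)$.

If $\gamma>2$, take $\delta$ so small that $\gamma^2\ge4\omega_1$. For $t\ge0$, the functions $\rho=\omega_1C_{\omega_1}$ and $k(t)=(e^{tG_1})_{12}$ are then nonnegative. Variation of constants gives $\rho=C_1-(\omega_1-1)\,k*\rho\le C_1$. Thus $\varphi(\omega_1)\le\varphi(1)/\omega_1$, and $J=1$ suffices.

For (iii), the two covariances differ by $o(1)$ uniformly in $t$, by Lemma B.1(iv) and stationarity. Both are at most $Ce^{-c|t|}$. Their difference is therefore $o(1)e^{-c|t|/2}$, and (A.1) applies. ∎

## C. From bias to variance

Write a point of $\mathbb R^d$ as $(x,y)\in\mathbb R^J\times\mathbb R^n$, with $n=d-J$. Let $u,g$ be smooth even functions on $\mathbb R$ with
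$$|u''-1|\le\delta/2,\qquad |g|\le1,\qquad|g'|\le1,\qquad|g''|\le\sqrt n .$$
Let $\pi_u\propto e^{-u}$, and define
$$S(y)=n^{-1/2}\sum_{i\le n}\big(g(y_i)-\pi_u(g)\big).$$
This statistic is 1-Lipschitz.

Fix two smooth, even, compactly supported functions:

- $\chi_0$ takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
- $\psi_0$ equals $t^2/2$ on $[-1,1]$ and satisfies $|\psi_0''|\le1$.

For a large constant $R$, put
$$\chi(y)=\chi_0\big(S(y)/R^3\big),\qquad\psi(t)=R^2\psi_0(t/R),\qquad\Psi(x)=\sum_{j\le J}(\omega_j-1)\psi(x_j).$$
Our two targets and our test function are
$$U^\times=\tfrac12|x|^2+\sum_iu(y_i),\qquad U=U^\times+\chi(y)\Psi(x),\qquad f=\tfrac12\chi(y)\max\big(-R,\min(x_1,R)\big).$$
For large $R$, the function $f$ is 1-Lipschitz.

**Lemma C.1.** For large $R$, we have $U\in\mathcal U_2(\delta)$. Moreover:

(i) If $|u^{(j)}|\le\delta/2$ and $|g^{(j)}|\le\sqrt n$ for $3\le j\le p$, then $U\in\mathcal U_p(\delta)$.

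(ii) If $|u'''|\le\delta/2$, $|g''|\le1$ and $|g'''|\le\sqrt n$, then $U\in\mathcal U_{\rm s}(\delta)$.

*Proof.* The derivatives of $S$ are diagonal tensors, so $\|\nabla^jS\|_{\rm op}\le\|g^{(j)}\|_\infty/\sqrt n\le1$ for the relevant $j\ge2$. Hence $\|\nabla^j\chi\|_{\rm op}\le CR^{-3}$ for the relevant $j\ge1$. Also $\|\nabla^j\Psi\|_F\le CR^{2-j}$ for $j\ge0$.

Expand any derivative of $\chi\Psi$ of order at least two by the Leibniz rule. Every term is $O(1/R)$, except $\chi\nabla^2\Psi$, whose operator norm is at most $\delta/4$. This proves the first claim and (i).

In case (ii), $\|\nabla^2S\|_F\le1$ and $\|\nabla^3S\|_{\{1,2\}\{3\}}\le1$. So $\|\nabla^2\chi\|_F$ and $\|\nabla^3\chi\|_{\{1,2\}\{3\}}$ are $O(R^{-3})$, and the same expansion applies. ∎

Let $\beta_r(h)=\mathbb Eg(X_r)-\pi_u(g)$ be the bias at stage $r$ of the stationary one-dimensional chain with potential $u$.

**Proposition C.2.** For every sufficiently large $R$ there is $H_0>0$ with the following property. Suppose that $H\le H_0$, that $\sqrt d\,H^\nu\le H_0$, and that
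$$\sqrt n\,|\beta_r(h)|\ge4R^3\qquad\text{for all }h\in[H,2H]\text{ and }r\le s+1. \tag{C.1}$$
Then every estimator satisfying Assumption 2.2 has $\max_{j\le J}\mathcal E(x_j)\ge c/H$ on the target $U$. It has $\mathcal E(f)\ge c/H$ on the target $U^\times$.

*Proof.* Choose $j$ as in Lemma B.3(ii), and consider first the target $U$.

*Step 1: reduction to stationary chains.* Consider a level with $h_l\le2H$. By Assumption 2.2, Lemma B.1(i) and (A.1), replacing its chain by the stationary chain changes $[Y_l]$ by at most $CA\sqrt d\,h_l^\nu$. This is as small as we wish if $H_0$ is small, and it tends to zero as $l\to\infty$. We therefore work with stationary chains.

*Step 2: the statistic $S$.* The gradient in $y$ differs from that of $\sum_iu(y_i)$ by $\Psi\nabla\chi$, which has norm at most $C/R$. By Lemma B.1(ii), each stage point $y$ is within distance $1$ of the corresponding stage point $y^\circ$ of the product chain. Thus $|S(y)-S(y^\circ)|\le1$. The coordinates of $y^\circ$ are independent, so at stage $r$,
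$$\mathbb ES(y^\circ)=\sqrt n\,\beta_r(h),\qquad\operatorname{Var}S(y^\circ)\le1. \tag{C.2}$$

*Step 3: a coarse level.* Let $h_l\in[H,2H]$. By (C.1), (C.2) and Chebyshev's inequality, $\mathbb P(\chi(y)\ne0)\le R^{-6}$ at every stage. The term
$$\partial_{x_j}U-x_j=(\omega_j-1)\chi(y)\psi'(x_j)$$
therefore has $L^2$ norm at most $CR^{-2}$. By Lemma B.1(ii), $x_j$ is within $CR^{-2}$ in $L^2$ of the chain with potential $x^2/2$. Lemmas B.2 and B.3(iii) give, for small $H_0$,
$$\big|[Y_l]-\sqrt{\varphi(1)}\big|\le CR^{-1/2}. \tag{C.3}$$

*Step 4: the fine levels.* Keep $d$ fixed and let $l\to\infty$. Then $\beta_r(h_l)\to0$ by Lemma B.1(iv). For large $l$, (C.2) gives $\mathbb P(\chi(y)\ne1)\le CR^{-6}$.

At every stage, $x_j$ has mean zero by symmetry and is a $C$-Lipschitz function of the noise. So $\|x_j\|_4\le C$. Since $|\psi'(t)|\le|t|$,
$$|\partial_{x_j}U-\omega_jx_j|\le2|x_j|\,\mathbf 1\{|x_j|>R\text{ or }\chi(y)\ne1\}.$$
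By Hölder's inequality, the right side has $L^2$ norm at most $C/R$. We compare with the chain for $\omega_jx^2/2$, as in Step 3, and obtain
$$\limsup_{l\to\infty}\big|[Y_l]-\sqrt{\varphi(\omega_j)}\big|\le CR^{-1/2}. \tag{C.4}$$

*Step 5: conclusion.* If $h_0\ge H$, let $L-1$ be the level with stepsize in $[H,2H)$. Otherwise let $L=0$. In both cases $w_l\ge(1+T)/H$ for all $l\ge L$.

For large $R$, (C.3), (C.4) and Lemma B.3 give $|[Y_l]-[Y_{L-1}]|\ge\eta/2$ for all large $l$. We use part (ii) of that lemma in the first case and part (i) in the second. Lemma 3.1 yields $\mathcal E(x_j)\ge\eta^2/(4H)$.

*The product target.* On $U^\times$ we have $y=y^\circ$, and $x_1$ is exactly the chain with potential $x^2/2$. The probability bounds above give $\|f\|_2\le CR^{-2}$ at the coarse level and $\|f-x_1/2\|_2\le C/R$ at fine levels. By Lemmas B.2 and B.3, $[Y_l]$ is within $CR^{-1/2}$ of $0$ and of $\frac12\sqrt{\varphi(1)}$, respectively. Step 5 now gives $\mathcal E(f)\ge\eta^2/(16H)$. ∎

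## D. The bias of the integrators

### D.1 UBU on a Gaussian

**Lemma D.1.** For $u=y^2/2$, the stationary UBU chain has
$$\operatorname{Var}X_1=1+\frac{h^2}{12}+O(h^3),\qquad\operatorname{Var}X_2=1-\frac{h^2}6+O(h^3).$$

*Proof.* Let $(x,v)$ be the state just before a kick, so that $x=X_1$. Put $w=v-hx$, $\mathbb Ex^2=1-D$, $E=e^{-\gamma h}$ and $F=(1-E)/\gamma$. The state before the next kick is
$$(x+Fw+n_1,\ Ew+n_2),$$
where the noise satisfies $\mathbb En_2^2=1-E^2$ and $\mathbb En_1n_2=\gamma F^2$.

The quantity $x+v/\gamma$ changes by $-hx/\gamma$ plus independent noise of variance $2h/\gamma$. Stationarity of its variance gives
$$\mathbb Exv=\gamma D+\tfrac h2(1-D),\qquad\mathbb Exw=\gamma D-\tfrac h2(1-D).$$
Stationarity of $\mathbb Ev^2$ then gives $\mathbb Ew^2=1-2h\gamma D/(1-E^2)$. Substituting into $\mathbb Exv=E\,\mathbb Exw+EF\,\mathbb Ew^2+\gamma F^2$, we find
$$D\Big[\gamma(1-E)-\frac{h(1-E)^2}{2(1+E)}\Big]=F-\frac h2(1+E).$$
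The bracket is $\gamma^2h+O(h^2)$, and the right side is $-\gamma^2h^3/12+O(h^4)$. So $D=-h^2/12+O(h^3)$.

The point $X_2$ is reached half a step after the kick. Hence
$$\operatorname{Var}X_2=1-D+h\,\mathbb Exw+\frac{h^2}4+O(h^3)=1-\frac{h^2}6+O(h^3).\qquad∎$$

**Proof of Theorem 3.2.** Take $u=y^2/2$ and $g=\cos$. A centred Gaussian of variance $\varsigma^2$ has expected cosine $e^{-\varsigma^2/2}$. So Lemma D.1 gives $|\beta_r(h)|\ge h^2/50$ for $r=1,2$ and small $h$.

Thus (C.1) holds with $H=(200R^3)^{1/2}n^{-1/4}$ when $d$ is large. Since $\nu>2$, we have $\sqrt d\,H^\nu\to0$. Apply Lemma C.1(ii) and Proposition C.2, noting that $U^\times$ is the standard Gaussian potential. Finally, $S(0)=(1-e^{-1/2})\sqrt n$, so $\chi$ vanishes near the mode and $\nabla^2U(0)=I$. ∎

### D.2 Oscillations that no integrator resolves

**Lemma D.2.** For each integrator there is $\Lambda\ge1$ with the following property. Fix $p\ge2$, and let
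$$u(y)=\tfrac12y^2+\varepsilon\cos ky,\qquad\varepsilon=\tfrac\delta2k^{-p}.$$
For all large $k$, all $h\in[\Lambda/k,2\Lambda/k]$ and all $r\le s+1$,
$$|\mathbb E\cos(kX_r)-\pi_u(\cos k\,\cdot)|\ge\varepsilon/5 .$$

*Proof.* Put $\lambda=kh$. All estimates are uniform for $\lambda\in[\Lambda,2\Lambda]$, with constants that may depend on $\Lambda$. We choose $\Lambda$ in Step 4, using only the coefficients at $h=0$. Expanding the density in $\varepsilon$ gives
$$\pi_u(\cos k\,\cdot)=-\varepsilon/2+O(\varepsilon^2+e^{-k^2/2}). \tag{D.1}$$

*Step 1: the linear chain.* Let $i$ label stage $r$ of step $0$. Label the earlier gradient evaluations by $j=(m,r')$, meaning stage $r'$ of step $-m$. Let $y$ and $\bar y$ be the stationary chains for $u$ and $y^2/2$, with the same noise. By linearity,
$$y_i=\bar y_i+\varepsilon k\sum_j\Gamma_{ij}\sin(ky_j), \tag{D.2}$$
where $\Gamma_{ij}$ is the response of the linear chain at $i$ to a unit decrease of the gradient at $j$. The same identity holds at every stage point.

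Put $w=\lceil h^{-2/5}\rceil$, so that $hw^2\to0$. Call $j$ *recent* if $m\le w$, and *old* otherwise. The one-step matrix of the linear chain is
$$\begin{pmatrix}1+O(h^2)&h+O(h^2)\\O(h)&1+O(h)\end{pmatrix}.$$
Iterating it gives, for recent $j$,
$$\Gamma_{ij}=h^2\big(\kappa_j+O(h(m+1)^2)\big),\qquad\bar y_i-\bar y_j=h\ell_j\bar v+O_{L^2}\big((h(m+1))^{3/2}\big). \tag{D.3}$$
Here $\bar v$ is the velocity at the start of step $-m$, whose variance tends to $1$. With coefficients evaluated at $h=0$,
$$\ell_j=m+\tau_r-\tau_{r'},\qquad\kappa_j=\begin{cases}a_{rr'},&m=0,\\a_{s+1,r'}+(m-1+\tau_r)b_{r'},&m\ge1.\end{cases}$$
In particular, $|\Gamma_{ij}|\le Ch^2(m+1)$. For some fixed $m_0$, we also have $\operatorname{Var}(\bar y_i-\bar y_j)\ge ch^2m^2$ when $m_0\le m\le w$.

*Step 2: conditional variances.* Let $\mathcal G$ be generated by the noise before step $-w$. For $m,m'\le w$, the noise $\zeta$ of step $-m'$ contributes
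$$h^{3/2}\big((m'-m)_+\,\zeta_0+\text{a linear form in }\zeta\text{ with bounded coefficients}\big)$$
to a stage point of $\bar y$ in step $-m$. These contributions are independent for different $m'$. Keeping only $w/2\le m'\le w$, and increasing $m_0$ if necessary, we obtain for recent $j$
$$k^2\operatorname{Var}(\bar y_i\mid\mathcal G)\ge ch^{-1/5},\qquad k^2\operatorname{Var}(\bar y_i+\bar y_j\mid\mathcal G)\ge ch^{-1/5}, \tag{D.4}$$
$$k^2\operatorname{Var}(\bar y_i-\bar y_j\mid\mathcal G)\ge cm^2h^{3/5}\qquad(m\ge m_0). \tag{D.5}$$

*Step 3: expansion of the Fourier coefficient.* At $i$ and at each recent stage point, let $e$ be the part of the sum in (D.2), including the factor $\varepsilon k$, that comes from old evaluations. Put $\tilde y=\bar y+e$.

The process $e$ is $\mathcal G$-measurable. From step $-w$ onwards it follows the noiseless linear scheme, starting from a state of size $O(\varepsilon k)$ by Lemma B.1(ii). Together with (D.3), this gives
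$$|e_i-e_j|\le C\varepsilon kh(m+1),\qquad k|y-\tilde y|\le C\varepsilon w^2\ \text{ at all these points}. \tag{D.6}$$
Expand $e^{\mathrm iky_i}$ to first order around $\tilde y_i$, and replace $\sin ky_j$ by $\sin k\tilde y_j$. We get
$$\mathbb Ee^{\mathrm iky_i}=\mathbb Ee^{\mathrm ik\tilde y_i}+\frac{\varepsilon k^2}2\sum_{j\text{ recent}}\Gamma_{ij}\Big(\mathbb Ee^{\mathrm ik(\tilde y_i+\tilde y_j)}-\mathbb Ee^{\mathrm ik(\tilde y_i-\tilde y_j)}\Big)+O(\varepsilon^2w^4).$$
The remainder is $o(\varepsilon)$, because $\varepsilon=O(h^2)$ and $w^4=O(h^{-8/5})$. Given $\mathcal G$, the variables $\tilde y$ are jointly Gaussian. By (D.4), the first term and the terms containing $\tilde y_i+\tilde y_j$ are smaller than any power of $h$.

In the remaining terms, replace $\tilde y_i-\tilde y_j$ by $\bar y_i-\bar y_j$. Conditioning on $\mathcal G$ and using (D.5) and (D.6), the total error is at most
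$$C\varepsilon\,(\varepsilon k^2)\,h\sum_{m\ge0}(m+1)^2e^{-cm^2h^{3/5}}\le C\varepsilon h^{1/10}.$$
What is left is
$$-\frac{\varepsilon k^2}2\sum_{j\text{ recent}}\Gamma_{ij}\exp\Big(-\frac{k^2}2\operatorname{Var}(\bar y_i-\bar y_j)\Big).$$
By (D.3) and dominated convergence,
$$\mathbb E\cos ky_i=-\frac\varepsilon2\rho_r(\lambda)+o(\varepsilon),\qquad\rho_r(\lambda)=\lambda^2\sum_j\kappa_je^{-\lambda^2\ell_j^2/2}. \tag{D.7}$$

*Step 4: choice of $\Lambda$.* Only finitely many $\ell_j$ vanish. The others are bounded away from zero and grow linearly in $m$, while $|\kappa_j|\le C(m+1)$. Therefore
$$\rho_r(\lambda)=\lambda^2\sum_{j:\,\ell_j=0}\kappa_j+o(1)\qquad(\lambda\to\infty).$$
So $\rho_r(\lambda)$ tends to $0$ or to $\pm\infty$. Choose $\Lambda$ such that $|\rho_r(\lambda)-1|\ge\frac12$ for all $\lambda\ge\Lambda$ and all $r\le s+1$. Comparing (D.1) with (D.7) completes the proof. ∎

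**Proof of Theorem 3.4.** Take $u$ as in Lemma D.2, and $g(y)=k^{-q}\cos ky$ with $q\in\{1,2\}$. Put
$$k=\Big(\frac{\delta\sqrt n}{40R^3}\Big)^{1/(p+q)},\qquad H=\frac\Lambda k .$$
For large $d$, Lemma D.2 gives
$$\sqrt n\,|\beta_r(h)|\ge\frac{\delta\sqrt n}{10\,k^{p+q}}=4R^3\qquad(h\in[H,2H]),$$
which is (C.1). Here $H\asymp d^{-\alpha}$ with $\alpha=1/(2p+2q)$, and $\sqrt d\,H^\nu\to0$ because $\nu>1/(2\alpha)$. We also have $|u''-1|\le\delta/2$ and $|u^{(j)}|\le\delta/2$ for $3\le j\le p$. Moreover, $|g^{(j)}|\le k^{j-q}\le\sqrt n$ for $j\le p$. Proposition C.2 therefore applies.

For (a), take $q=1$ and use Lemma C.1(i). For (b), take $(p,q)=(3,2)$, so that $|g''|\le1$, and use Lemma C.1(ii). For (c), take $(p,q)=(3,1)$ and the target $U^\times$. Its third derivative is diagonal, with $\{1,2\}\{3\}$ norm at most $\|u'''\|_\infty\le\delta/2$. ∎

## E. Inexact gradients

**Proof of Proposition 3.6.** Put $\beta=N_D^{-1/2}$, $u(y)=y^2/2+\beta(y-\sin y)$ and $y=\sqrt{N_D}\,x$. Define
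$$U(x)=\sum_{i\le d}u(y_i),\qquad S=d^{-1/2}\sum_{i\le d}y_i,\qquad f(x)=\beta\sin(S+\pi/4).$$
Split $U$ into $N_D$ equal terms. For $\beta\le1/2$ it has the stated constants, and $f$ is 1-Lipschitz. In the variable $y$, the Laplace approximation is $\mathcal N(0,I)$.

Since $\pi_u(u')=0$, the mean of $\pi_u$ is
$$\mu=-\beta(1-e^{-1/2})+O(\beta^2).$$
The function $\log\pi_u(e^{\mathrm it\,\cdot})-\mathrm i\mu t+t^2/2$ is smooth near $(\beta,t)=(0,0)$. It vanishes at $\beta=0$, and it vanishes to second order at $t=0$. It is therefore $O(\beta t^2)$. Consequently, for $|t|\le2$,
$$\mathbb E_\pi e^{\mathrm itS}=e^{\mathrm it\mu\sqrt d-t^2/2}+O(\beta).$$
Using $\sin^2(S+\pi/4)=\frac12(1+\sin2S)$, we obtain
$$\beta^{-2}\operatorname{Var}_\pi f=\tfrac12(1-e^{-1})-\tfrac12(e^{-1}-e^{-2})\sin(2\mu\sqrt d)+O(\beta).$$
Under the Laplace approximation, the same quantity equals $\frac12(1-e^{-1})$.

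For $d_0\le d\le N_D$ we have $c\beta\sqrt d\le|\mu|\sqrt d\le\frac12$. So the two standard deviations of $f$ differ by at least $c\beta^2\sqrt d=c\sqrt d/N_D$.

With $K=1$, $Y_0$ is the value of $f$ at a draw from the Laplace approximation. Since $f$ is bounded and continuous, $\operatorname{sd}Y_l\to\operatorname{sd}_\pi f$. As in Lemma 3.1,
$$\sum_{l\ge1}\operatorname{sd}\Delta_l\ge c\sqrt d/N_D .$$
Cauchy–Schwarz and $\sum_{l\ge1}c_l\le2c_N$ give $\sigma^2\ge cd/(c_NN_D^2)$.

Finally, each correction costs at least $N_D$ single-datum gradients. In these units, Lemma 3.1 gives $\mathcal E(f)\ge cd/N_D$. Dividing by $\operatorname{Var}_\pi f\le1/N_D$ proves the last claim. ∎
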